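# Hazard rate estimation under time-varying frailty: identification and minimax rates by dose switching

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric hazard regression estimates the hazard among survivors, in which ageing is confounded with the selection of robust units. We study the mean hazard of the individual units when each carries an unobserved frailty process of unknown law. The dose is assumed not to affect this process, and the experimenter may change the dose during follow-up. We first show that the mean individual hazard is identified among all models in which a unit's dose contrasts determine its level of risk. We then take a multiplicative frailty, a Hölder hazard surface, independent right censoring, and two known doses whose hazard ratio stays above some $R>1$, and we find the minimax rate over all designs and estimators. Under an exponential moment condition the rate is a power of $n$, up to a logarithmic factor, and its exponent involves a ratio $\omega$ of elliptic integrals. With one covariate and smoothness two, the usual rate $n^{-1/3}$ is retained if and only if $\omega\ge4/5$. Under a moment condition of finite order, at least three, the rate is logarithmic. The design that attains the upper bounds changes the dose of a unit up to $\sqrt n$ times.

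KEY WORDS: Frailty; Harmonic measure; Hazard rate; Identifiability; Minimax rate; Right censoring; Time-dependent covariate.

## 1 Introduction

In a life test, units are exposed to a dose or stress $x$ chosen by the experimenter, and their lifetimes are observed under right censoring. For one covariate and two derivatives, Van Keilegom and Veraverbeke (2001) estimate the hazard at dose $x$ at the rate $n^{-1/3}$ by smoothing the estimator of Beran (1981). This hazard describes the survivors. If units differ in unobserved ways, the weak ones fail first, and the survivors' hazard may fall while that of every unit rises (Vaupel, Manton and Stallard (1979)). We ask whether the hazard of the units themselves can be estimated, and at what cost.

Time runs over $[0,1]$ and doses lie in $[0,1]^d$. The $n$ units carry independent copies of an unobserved measurable process $V(t)\ge0$ with $EV(t)=1$. A unit that follows the dose path $X(\cdot)$ fails with intensity

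$$V(t)\,\lambda_{X(t)}(t). \tag{1.1}$$

It is censored with an unknown nonrandom intensity $\gamma_{X(t)}(t)$, and at time 1 at the latest. We observe its exit time $T$ and failure indicator $\delta$. The target $\lambda_x(t)$ is the average hazard of the whole original cohort at age $t$ and dose $x$. Neither proportional hazards nor any model for the dynamics of $V$ is assumed. For $V\equiv1$ and constant paths, (1.1) is Beran's model.

Constant doses cannot identify $\lambda$. If $V$ is a positive random variable with Laplace transform $\mathcal L$, the survival function is $\mathcal L(\int_0^t\lambda_x)$, and a change of $\mathcal L$ can be absorbed in $\lambda$. Liu (2026) computes sharp identified sets for the mean individual hazard, which within one group are unbounded.

For frailty that is constant in time, identification was obtained under proportional hazards by Elbers and Ridder (1982) and Heckman and Singer (1984). Abbring and van den Berg (2003) treated competing risks, and Ishwaran (1996) and Horowitz (1999) studied rates. The closest earlier result is that of Brinch (2007), who showed that time-varying covariates make proportionality unnecessary, again for constant frailty. Frailty that changes with age has been treated under structural assumptions, such as a Lévy representation (Gjessing, Aalen and Hjort (2003), Botosaru (2020)). Nielsen and Linton (1995) allow time-dependent covariates but no frailty. We know of no identification result or rate for (1.1) with an unrestricted process $V$.

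The idea of our estimator is as follows. Let $0$ and $1$ denote a low and a high dose, and put

$$U(t)=V(t)\lambda_0(t),\qquad Z(t)=\int_0^tU(s)\,ds,\qquad r_x(t)=\lambda_x(t)/\lambda_0(t).$$

Suppose $r_1(t)\ge R>1$. By alternating between the two doses in suitable proportions, we can multiply the hazard $U$ of every unit by any factor $\theta\in[1,R]$. This reveals $E[U(t)e^{-\theta Z(t)}]$ for $\theta\in[1,R]$. At $\theta=0$ there is no selection, and the same expression equals $\lambda_0(t)$. We therefore extrapolate in $\theta$.

Let $\lambda$ have smoothness $\alpha\ge1$ in $t$ and $\beta>0$ in $x$, and let $E[U(t)e^{\kappa U(t)}]$ be bounded. Under conditions (C1)–(C4) of Section 3, the minimax rate over all designs and estimators is

$$\max(\rho_n,\sigma_n),\qquad \rho_n=n^{-1/(2+1/\alpha+d/\beta)},\qquad \sigma_n=n^{-1/(2/\omega+1/\alpha)}, \tag{1.2}$$

up to a logarithmic factor in the second term. Here

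$$\omega=\frac{\int_0^{\kappa/(\kappa+1)}\{(1-y^2)(1-k^2y^2)\}^{-1/2}\,dy}{\int_0^{1}\{(1-y^2)(1-k^2y^2)\}^{-1/2}\,dy},\qquad k=\frac{\kappa+1}{\kappa+R}. \tag{1.3}$$

The term $\rho_n$ is the rate without frailty. Thus an unknown frailty process leaves the rate unchanged exactly when $\omega\ge2\beta/(2\beta+d)$.

Several ingredients are borrowed. Amplifying a distortion in order to extrapolate it to zero is the principle of SIMEX (Cook and Stefanski (1994)) and of zero-noise extrapolation (Temme, Bravyi and Gambetta (2017)). The duality between linear estimators and two-point lower bounds follows Donoho and Liu (1991). Polyanskiy, Suresh and Wu (2017) combined it with complex analysis. The identification proof rests on the multiplicative decomposition of a positive supermartingale (Itô and Watanabe (1965)).

Section 2 treats identification in a model much larger than (1.1). Section 3 solves the extrapolation problem, and Section 4 gives the design and bounds the bias and variance of the estimator. Lower bounds are proved in Section 5. The rates are collected in Section 6.

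## 2 Identification

In this section the heterogeneity has no prescribed form, and censoring may be dependent. Let $\mathcal X$ be a finite set of at least two doses. A *model* is a law of nonnegative measurable processes $(A_x,B_x)_{x\in\mathcal X}$ with integrable paths on $[0,1]$. Given these processes, a unit on the path $X$ fails with intensity $A_{X(t)}(t)$ and is censored with intensity $B_{X(t)}(t)$. Define

$$D_x(t)=\int_0^t(A_x+B_x)(s)\,ds,\qquad \bar D=\frac1{|\mathcal X|}\sum_xD_x,\qquad \Delta_x=D_x-\bar D.$$

We call $\bar D$ the unit's level and $\Delta=(\Delta_x)$ its contrasts. For a step function $X$, put $D_X(t)=\bar D(t)+\int_0^t\Delta'_{X(s)}(s)\,ds$. Then

$$P(T\ge t)=Ee^{-D_X(t)},\qquad P(T\le t,\delta=1)=E\int_0^tA_{X(s)}(s)e^{-D_X(s)}\,ds. \tag{2.1}$$

Two models are *indistinguishable* if they give the same values in (2.1) for all step functions $X$ and all $t$. The condition that we need is the following.

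**(I)** For each $t$, the level $\bar D(t)$ is almost surely a measurable function of $(\Delta(s))_{s\le t}$.

This function is unknown and may differ between models.

**Theorem 2.1**

*(a) Two indistinguishable models that satisfy (I) have the same law of $(D_x)_{x\in\mathcal X}$, and the same value of $E\int_0^tA_x(s)\,ds$ for all $x$ and $t$.*

*(b) Every model with uniformly bounded intensities is indistinguishable from one that has uniformly bounded intensities and satisfies (I).*

**Proof.** (a) Fix $t$. Let $W$ be either the constant 1 or, for some $x$ and $t'>t$,

$$W=\int_t^{t'}A_x(s)e^{D_x(t)-D_x(s)}\,ds\in[0,1]. \tag{2.2}$$

By using paths that equal $x$ after time $t$, we see that (2.1) determines $E[We^{-D_X(t)}]$ for every step function $X$ on $[0,t]$.

Let $\pi$ be a step function whose values are probability vectors on $\mathcal X$. Cycling ever faster through the doses gives step functions $X_j$ with $I(X_j=x)\to\pi_x$ in the weak-star topology of $L^\infty$. By dominated convergence, (2.1) determines

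$$E\Big[W\exp\Big(-\sum_x\int_0^t\pi_x\,dD_x\Big)\Big].$$

Take $0=t_0<\dots<t_l=t$. On $(t_{j-1},t_j]$, let $\pi$ be the uniform vector plus a small vector $v_j$ whose entries sum to zero. The sum in the exponent becomes

$$\bar D(t)+\sum_j\langle v_j,\Delta(t_j)-\Delta(t_{j-1})\rangle.$$

The entries of $\Delta$ also sum to zero, and a finite measure is determined by its Laplace transform when this is finite near the origin. Hence (2.1) determines the measure

$$Q_t^W(\cdot)=E\big[We^{-\bar D(t)};\ \Delta|_{[0,t]}\in\cdot\,\big]. \tag{2.3}$$

Let $P$ and $P^*$ be the laws of $\Delta$ in the two models, on the space of continuous paths with its canonical filtration $(\mathcal F_t)$. By (I), the levels are adapted functionals $\zeta_t$ and $\zeta_t^*$ on this space. They have continuous nondecreasing versions starting at zero, under $P$ and $P^*$ respectively. Taking $W=1$ in (2.3) gives

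$$e^{-\zeta_t}\,dP=e^{-\zeta_t^*}\,dP^*\quad\text{on }\mathcal F_t.$$

The case $t=1$ shows that $P$ and $P^*$ are equivalent. Their density process $\exp(\zeta_t^*-\zeta_t)$ is a $P$-martingale that is continuous and of finite variation, so it is constant. Therefore $P=P^*$ and $\zeta=\zeta^*$, and the laws of $(D_x)$ agree.

It follows that $EW=\int e^{\zeta_t}dQ_t^W$ is the same in both models. Now sum the variables (2.2) over the intervals of a dyadic partition of $[0,t]$. Under refinement the sums increase to $\int_0^tA_x$, and monotone convergence gives the second assertion.

(b) Let $(\mathcal F_t)$ be the usual augmentation of the filtration generated by $\Delta$. Let $Y$, $a_x$ and $b_x$ be the optional projections of $e^{-\bar D}$, $A_xe^{-\bar D}$ and $B_xe^{-\bar D}$. Then $Y$ is bounded away from zero, and

$$A_x^*=a_x/Y,\qquad B_x^*=b_x/Y$$

are nonnegative and bounded. The left derivative of $\Delta$ is adapted, so the new intensities again have contrasts $\Delta$. Their level $\bar D^*$ is continuous and adapted, which gives (I).

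The process $Y_t+\int_0^tY\,d\bar D^*$ is a martingale. Integration by parts shows that $N=Ye^{\bar D^*}$ is a bounded positive martingale with $N_0=1$. Consider the new intensities under $dP^*=N_1\,dP$. For bounded $\mathcal F_t$-measurable $\xi$,

$$E^*[\xi e^{-\bar D^*(t)}]=E[\xi e^{-\bar D(t)}],\qquad E^*[\xi A_x^*(t)e^{-\bar D^*(t)}]=E[\xi A_x(t)e^{-\bar D(t)}].$$

The choice $\xi=\exp(-\int_0^t\Delta'_{X(s)}(s)\,ds)$ shows that (2.1) is unchanged. ∎

**Remark 2.2** Model (1.1) satisfies (I) as soon as $\mathcal X$ contains doses 0 and 1 with $0<\lambda_0(t)\ne\lambda_1(t)$ almost everywhere, because

$$U=\frac{\Delta_1'-\Delta_0'-\gamma_1+\gamma_0}{r_1-1}.$$

Condition (I) also holds if there are nonrandom measurable $c_x(t)$ with $\sum c_x=1$ and $\sum c_x(A_x+B_x)=0$, since then $\bar D'=-\sum c_x\Delta_x'$. This covers dependent censoring of the form $A_x=V\lambda_x$, $B_x=V^c\gamma_x$, with any joint law of $(V,V^c)$. It suffices that, on three doses, the vectors $(\lambda_x(t))$, $(\gamma_x(t))$ and $(1,1,1)$ be linearly independent for almost all $t$.

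Part (b) shows that (I) is sharp. Admitting any bounded model that violates it destroys the identification of the law of $(D_x)$.

## 3 Conditions and extrapolation weights

We return to (1.1), where $0$ and $1$ now denote opposite corners of $[0,1]^d$. Fix $\alpha\ge1$, $\beta>0$, $R>1$, $M>1$ and one of the weights

$$w(u)=e^{\kappa u}\quad(\kappa>0),\qquad w(u)=(1+u)^p\quad(p\ge2).$$

The Hölder norm of order $s$ bounds the derivatives up to order $\lceil s\rceil-1$, and the Hölder constant of exponent $s-\lceil s\rceil+1$ of the highest ones. We assume:

**(C1)** $1/M\le\lambda_x(t)\le M$. The Hölder norm of order $\alpha$ in $t$ is at most $M$ for each $x$, and that of order $\beta$ in $x$ is at most $M$ for each $t$.

**(C2)** $\lambda_1(t)\ge R\lambda_0(t)$ for all $t$.

**(C3)** $\gamma_x(t)$ is measurable and at most $M$.

**(C4)** $E[U(t)w(U(t))]\le M$ for all $t$.

Condition (C4) restricts only the one-dimensional marginals of the frailty. Below, $c$ and $C$ denote positive constants that depend only on $\alpha,\beta,d,R,M,w$.

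We have $uw(z)\le uw(u)+zw(z)$, and $zw(z)$ is convex and increasing. So (C4) and Jensen's inequality give

$$EU(t)^3\le C,\qquad E[U(t)w(Z(t))]\le2M. \tag{3.1}$$

For a signed measure $\mu$ on $[0,\infty)$, write $F_\mu(\theta)=\int e^{-\theta z}d\mu(z)$ and $\|\mu\|_w=\int w\,d|\mu|$. The difficulty of the extrapolation is measured by

$$\Omega(\varepsilon)=\sup\Big\{|F_\mu(0)|:\ \|\mu\|_w\le1,\ \sup_{[1,R]}|F_\mu|\le\varepsilon\Big\}\le1.$$

**Lemma 3.1** *For each $\varepsilon>0$ there is a signed measure $\nu$ on $[1,R]$, with total variation $\|\nu\|\le\Omega(\varepsilon)/\varepsilon$, such that $L(z)=\int e^{-\theta z}d\nu(\theta)$ satisfies*

$$|L(z)-1|\le\Omega(\varepsilon)w(z)\qquad(z\ge0).$$

**Proof.** Give the pairs $(\mu,F)$, with $\|\mu\|_w<\infty$ and $F\in C[1,R]$, the norm $\max(\|\mu\|_w,\|F\|_\infty/\varepsilon)$. On the subspace of pairs $(\mu,F_\mu)$, the functional $F_\mu(0)$ has norm $\Omega(\varepsilon)$. By the Hahn–Banach and Riesz theorems,

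$$F_\mu(0)=\ell(\mu)+\int F_\mu\,d\nu,\qquad \|\ell\|+\varepsilon\|\nu\|\le\Omega(\varepsilon).$$

Take for $\mu$ the unit mass at $z$. ∎

To evaluate $\Omega$ we need a harmonic measure; see Ransford (1995) for the potential theory used here. For $u\in[1/2,1]$ put $a_1=\kappa+u$ and $a_2=\kappa+R$. On the half-plane $\operatorname{Re}\zeta>0$, slit along $[a_1,a_2]$, let

$$J(\zeta)=\int_0^\zeta\frac{dy}{\sqrt{(a_1^2-y^2)(a_2^2-y^2)}},\qquad v(\zeta)=\frac{\operatorname{Re}J(\zeta)}{J(a_1)}.$$

The increments of $J$ along the imaginary axis and along the slit are purely imaginary. So $v$ is single-valued, bounded and harmonic, with boundary values 0 on the axis and 1 on the slit. It is therefore the harmonic measure of the slit.

Write $\omega(\kappa,u,R)=v(\kappa)$. Rescaling $y$ by $a_1$ shows three facts:

- $\omega(\kappa,1,R)$ is the number $\omega$ in (1.3);
- $\omega(\kappa,u,R)$ is Lipschitz in $u$;
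- $\omega(s,1,R)/s$ is bounded below for $0<s\le1$ and fixed $R>1$.

Suppose that $F$ is analytic on $\operatorname{Re}\theta>-\kappa$, with $|F|\le A$ there and $|F|\le\varepsilon\le A$ on $[1,R]$. The two-constants theorem, that is, the maximum principle for $\log|F|$, gives

$$|F(0)|\le A(\varepsilon/A)^{\omega(\kappa,1,R)}. \tag{3.2}$$

**Lemma 3.2** *Let $\varepsilon$ be small.*

*(a) If $w(u)=e^{\kappa u}$, then $\Omega(\varepsilon)\le\varepsilon^\omega$.*

*(b) If $w(u)=(1+u)^p$, then $\Omega(\varepsilon)\le C\{\log(1/\varepsilon)\}^{-p}$.*

**Proof.** Part (a) is (3.2) with $A=1$.

For (b), let $\mu$ be admissible in the definition of $\Omega$. Put $N=\log(1/\varepsilon)$, $k=\lceil p\rceil$ and $\chi_s(z)=(1-e^{-sz})^k$. Considering $sz\le1$ and $sz>1$ separately, we find

$$\chi_s(z)\le(sz)^p,\qquad 0\le\chi_{2s}(z)-\chi_s(z)\le C(sz)^pe^{-sz},\qquad 1-\chi_s(z)\le ke^{-sz}.$$

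Let $s_j=2^{-j}\min\{1,(R-1)/(2k)\}$, and let $j^*$ be the first index with $s_j\le1/N$. Let $F_0$ be the Laplace transform of $(1-\chi_{s_0})\mu$. For $j\ge1$, let $F_j$ be that of $(\chi_{2s_j}-\chi_{s_j})\mu$.

Then $|F_j|\le Cs_j^p$ on $\operatorname{Re}\theta>-s_j$. Also, $F_j$ is a linear combination, with bounded coefficients, of at most $2k$ translates $F_\mu(\cdot+y)$ with $0\le y\le(R-1)/2$. Hence $|F_j|\le C\varepsilon$ on $[1,(1+R)/2]$.

For $j\le j^*$ we have $\varepsilon/s_j^p\le\varepsilon^{1/2}$. So (3.2), with $s_j$ and $(1+R)/2$ in place of $\kappa$ and $R$, yields $|F_j(0)|\le Cs_j^pe^{-cs_jN}$. Consequently

$$|F_\mu(0)|\le\sum_{j\le j^*}|F_j(0)|+\int\chi_{s_{j^*}}\,d|\mu|\le CN^{-p}.\qquad∎$$

The next lemma shows that the exponent in (a) cannot be improved.

**Lemma 3.3** *Let $w(z)=e^{\kappa z}$. For small $\varepsilon$ and every $u\in[1/2,1]$ there is a signed measure $\mu$ on $[1,\infty)$ with*

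$$\|\mu\|_w\le\tfrac12,\qquad \sup_{[u,R]}|F_\mu|\le\varepsilon,\qquad |F_\mu(0)|\ge\varepsilon^{\omega(\kappa,u,R)}\{\log(1/\varepsilon)\}^{-C}.$$

**Proof.** The Green function of the right half-plane with pole $y>0$ is $G(\zeta,y)=\log|(\zeta+y)/(\zeta-y)|$. The jump of the normal derivative of $v$ across the slit gives

$$\int G(\zeta,y)\,d\Pi(y)=\ell\,v(\zeta).$$

Here $c\le\ell\le C$, and $\Pi$ is the probability measure on $[a_1,a_2]$ with density proportional to $\{(y^2-a_1^2)(a_2^2-y^2)\}^{-1/2}$.

Let $a_1=y_0<\dots<y_N=a_2$ divide the slit into intervals of $\Pi$-measure $1/N$, where $N\ge2$. Set

$$B(\zeta)=\prod_{j=0}^N\frac{\zeta-y_j}{\zeta+y_j},\qquad\text{so that}\qquad-\log|B(\zeta)|=\sum_jG(\zeta,y_j).$$

Fix $\zeta$ in the slit. Since $\Pi\{y:|y-\zeta|\le s\}\le C\sqrt s$, we have $\int e^{G(\zeta,y)/4}d\Pi(y)\le C$. By Jensen's inequality, an interval containing $\zeta$ contributes at most $C\log N$ to $N\int G\,d\Pi=N\ell$. On each of the other intervals, $G(\zeta,\cdot)$ is largest at the endpoint nearer to $\zeta$, and these endpoints are distinct. Therefore

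$$|B|\le N^Ce^{-N\ell}\quad\text{on }[a_1,a_2].$$

Since $G(\kappa,\cdot)$ is decreasing on the slit, we also have

$$-\log|B(\kappa)|\le G(\kappa,a_1)+N\ell\,\omega(\kappa,u,R).$$

The rational function $B(\zeta)/(\zeta+1)$ is the Laplace transform of a real function $\varphi$ on $[0,\infty)$. On the imaginary axis, $|B|=1$ and $|B'|\le CN$. Plancherel's identity gives $\int(1+z^2)\varphi^2\le CN^2$, and hence $\int|\varphi|\le C_0N$ for some $C_0\ge1$. Define

$$d\mu(z)=\frac{e^{-\kappa z}\varphi(z-1)}{2C_0N}\,I(z\ge1)\,dz.$$

Then $\|\mu\|_w\le1/2$, and with $\zeta=\theta+\kappa$,

$$F_\mu(\theta)=\frac{e^{-\zeta}B(\zeta)}{2C_0N(\zeta+1)}.$$

Choose the least $N$ with $N^Ce^{-N\ell}\le\varepsilon$. Then $N$ is of order $\log(1/\varepsilon)$ and $e^{-N\ell}\ge c\varepsilon N^{-C}$. The bounds on $B$ give the result. ∎

## 4 Bias and variance of the estimator

Divide $[0,1]$ into $m=\lceil\sqrt n\rceil$ periods $I_1,\dots,I_m$ of equal length. A unit is *randomized according to $\pi$* if its dose is constant in each period, and is drawn independently across periods and independently of $V$. The law of its dose at time $s$ is denoted by $\pi_s$. Write $\bar r(s)=\int r_x(s)\,d\pi_s(x)$ and $\bar\gamma(s)=\int\gamma_x(s)\,d\pi_s(x)$.

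**Lemma 4.1** *Assume (C1), (C3) and (C4). For such a unit, the subdensity of $(T,X(T))$ on $\{\delta=1\}$, with respect to $d\pi_t(x)\,dt$, is $r_x(t)\{q(t)+e(t,x)\}$. Here $|e|\le C/m$ and*

$$q(t)=E\Big[U(t)\exp\Big(-\int_0^t(U\bar r+\bar\gamma)\,ds\Big)\Big]\in[c,C].$$

**Proof.** Condition on $U$. The exposures $a_j=\int_{I_j}(Ur_X+\gamma_X)\,ds$ are then independent and lie in $[0,c_j]$, where $c_j=M^2\int_{I_j}(U+1)\,ds$.

Let $t\in I_l$. Omitting period $l$ from the exponent changes the true survival probability by at most $c_l$, and the same holds for the exponential in $q$. For the earlier periods, Taylor's formula gives

$$\Big|E\big(e^{-\sum_{j<l}a_j}\mid U\big)-e^{-\sum_{j<l}E(a_j\mid U)}\Big|\le\sum_jc_j^2.$$

Thus $|e|\le E[U(t)(2c_l+\sum c_j^2)]$. By (3.1) and Minkowski's inequality, $(Ec_j^3)^{1/3}\le C/m$. Hölder's inequality now gives $|e|\le C/m$.

Clearly $q\le\lambda_0$. Jensen's inequality under the law with density $U(t)/\lambda_0(t)$ gives

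$$q(t)\ge\lambda_0(t)\exp\{-M-M^2E[U(t)Z(t)]/\lambda_0(t)\}\ge c.\qquad∎$$

We use four groups of $n'=\lfloor n/4\rfloor$ units. The fourth is tested after the other three.

*Group 1* is randomized uniformly on $[0,1]^d$. By Lemma 4.1, the dose at a failure observed at time $t$ has density $g(t,x)+O(1/m)$, where

$$g(t,x)=\lambda_x(t)\Big/\int\lambda_y(t)\,dy.$$

This function is free of the frailty and the censoring, and has the smoothness of $\lambda$. We estimate it in the manner of Fan, Yao and Tong (1996).

Put $h_n=\rho_n^{1/\beta}$ and $l_n=\rho_n^{1/\alpha}$, so that $nl_nh_n^d=\rho_n^{-2}$. Take a cube of side $h_n$ in $[0,1]^d$ that contains $x$. Let $K_x$ be the projection kernel on this cube that reproduces at $x$ all polynomials of degree less than $\beta$. Then $|K_x|\le Ch_n^{-d}$.

Next take an interval of length $l_n$ in $[0,1]$ that contains $t$. Over the failures in it, fit a polynomial of degree $\lceil\alpha\rceil-1$ to the points $(T_i,K_x(X_i(T_i)))$ by least squares. Let $\hat g(t,x)$ be its value at $t$, truncated to $[M^{-2},M^2]$, or 1 if the fit is not unique. Set $\hat r_x(t)=\hat g(t,x)/\hat g(t,0)$.

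**Lemma 4.2** *Assume (C1), (C3) and (C4). For every $k\ge1$, $E|\hat r_x(t)-r_x(t)|^k\le C_k\rho_n^k$, uniformly in $t$ and $x$.*

**Proof.** For large $n$, the failure times have a subdensity between $c$ and $C$. So the expected Gram matrix of the rescaled monomials, divided by $nl_n$, has eigenvalues between $c$ and $C$. By Bernstein's inequality, the same holds for the observed matrix, outside an event of probability $Ce^{-cnl_n}$. The least squares weights are then bounded by $C/(nl_n)$, and their absolute sum is bounded by $C$.

Condition on the $(T_i,\delta_i)$. Before truncation, $\hat g$ has bias $O(h_n^\beta+l_n^\alpha+1/m)=O(\rho_n)$. It is a sum of independent terms bounded by $C\rho_n^2$, with total variance at most $C\rho_n^2$. Bernstein's inequality gives the moment bounds for $\hat g-g$. Truncation transfers them to the ratio. ∎

On each period, let $\tilde r$ be the larger of $R$ and the value of $\hat r_1$ at the start of that period. By (C2) and the Lipschitz continuity of $r_1$, Lemma 4.2 also holds for $\tilde r-r_1$. A union bound over the periods, with $k$ large, gives

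$$P\big(\sup|\tilde r-r_1|>\rho_n^{1/2}\big)\le C\rho_n. \tag{4.1}$$

*Groups 2 and 3* receive the constant doses 0 and 1. They provide Nelson–Aalen estimators $\hat\Gamma_x$ of $\Gamma_x(t)=\int_0^t\gamma_x$, for $x=0,1$ and $t<1$. For $\theta\in[1,R]$ put

$$p_\theta(s)=\frac{\theta-1}{\tilde r(s)-1}\in[0,1],\qquad \Gamma(t;\theta)=\int_0^t(1-p_\theta)\,d\Gamma_0+\int_0^tp_\theta\,d\Gamma_1.$$

Let $\hat\Gamma(t;\theta)$ be the same expression with $\hat\Gamma_x$ in place of $\Gamma_x$, truncated to $[0,M]$. By Jensen's inequality, each unit reaches time 1 with probability at least $c$. Given $\tilde r$, the error before truncation is a martingale with variance $O(1/n)$, plus a bounded term that vanishes unless a risk set becomes empty. Hence

$$E|\hat\Gamma(t;\theta)-\Gamma(t;\theta)|\le Cn^{-1/2}. \tag{4.2}$$

*Group 4* performs the extrapolation. Choose a bandwidth $b_n\to0$ with $nb_n\to\infty$. Put $\Omega_n=\Omega((nb_n)^{-1/2})$, and take $\nu$ from Lemma 3.1 with $\varepsilon=(nb_n)^{-1/2}$. Since $\Omega_n\to0$, we have $\nu\ne0$ for large $n$.

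Unit $i$ draws $\theta_i$ from $|\nu|/\|\nu\|$, and we record the sign $S_i=(d\nu/d|\nu|)(\theta_i)$. In each period it receives dose 1 with probability $p_{\theta_i}$, and dose 0 otherwise. Let $K_{0,t}$ be the projection kernel that reproduces at $t$ the polynomials of degree less than $\alpha$, on an interval of length $b_n$ in $[0,1]$ containing $t$. With $\tilde r_0=1$ and $\tilde r_1=\tilde r$, define

$$\tilde\lambda_0(t)=\frac{\|\nu\|}{n'}\sum_{i:\,\delta_i=1}S_i\,K_{0,t}(T_i)\,\frac{\exp\hat\Gamma(T_i;\theta_i)}{\tilde r_{X_i(T_i)}(T_i)}. \tag{4.3}$$

The estimator $\hat\lambda_x(t)$ is the product of $\hat r_x(t)$ and the truncation of $\tilde\lambda_0(t)$ to $[1/M,M]$. The design does not depend on $(t,x)$.

**Theorem 4.3** *Assume (C1)–(C4), $b_n\to0$ and $nb_n\to\infty$. Then, for large $n$,*

$$\sup_{t,x}E|\hat\lambda_x(t)-\lambda_x(t)|\le C(\rho_n+b_n^\alpha+\Omega_n).$$

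The norm $\|\nu\|$ may be a power of $n$. The main point of the proof is that it does not multiply the error of $\tilde r$.

**Proof.** By Lemma 4.2 it suffices to treat the truncated $\tilde\lambda_0(t)$. By (4.1) we may work on the event $\sup|\tilde r-r_1|\le\rho_n^{1/2}$. Condition on the first three groups. The failure times have a bounded subdensity, so the variance of (4.3) is at most

$$C\|\nu\|^2/(nb_n)\le C\Omega_n^2.$$

For the mean, introduce

$$\tilde Z(s)=\int_0^sU\,\frac{r_1-1}{\tilde r-1},\qquad \xi=\frac{r_1-\tilde r}{\tilde r(\tilde r-1)}.$$

For a unit with $\theta_i=\theta$, the quantities in Lemma 4.1 satisfy

$$\int_0^sU\bar r=Z(s)+(\theta-1)\tilde Z(s),\qquad \int_0^s\bar\gamma=\Gamma(s;\theta),\qquad \int\frac{r_x(s)}{\tilde r_x(s)}\,d\pi_s(x)=1+(\theta-1)\xi(s).$$

By that lemma and (4.2), the conditional mean of (4.3) is

$$\int K_{0,t}(s)\,E_U[U(s)\Psi(s)]\,ds+e_n,\qquad E|e_n|\le C\|\nu\|n^{-1/2}\le C\Omega_n. \tag{4.4}$$

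Here $E_U$ integrates over $U$ only, and

$$\Psi=\int\{1+(\theta-1)\xi\}\,e^{-Z-(\theta-1)\tilde Z}\,d\nu(\theta)=e^{\tilde Z-Z}\{(1-\xi)L(\tilde Z)-\xi L'(\tilde Z)\}. \tag{4.5}$$

We claim that

$$|\Psi-1|\le C\{\Omega_nw(Z)+|\xi|+|\tilde Z-Z|\}. \tag{4.6}$$

Suppose first that $Z>\log n$. Since $\|\nu\|\le\sqrt n$, the first expression in (4.5) is $O(n^{-1/2})$. Likewise $|L(Z)|\le n^{-1/2}$, so Lemma 3.1 forces $\Omega_nw(Z)\ge1/2$. This proves (4.6) in this case.

Suppose now that $Z\le\log n$. Then $|\tilde Z-Z|\le C\rho_n^{1/2}\log n\le1$, and so $w(\tilde Z)\le Cw(Z)$. On $[z,z+1]$ we have

$$|L-1|\le C\Omega_nw(z),\qquad |L^{(k)}|\le R^k\Omega_n\sqrt n.$$

Apply the interpolation inequality

$$\|f'\|_\infty\le C_k\big(y^{-1}\|f\|_\infty+y^{k-1}\|f^{(k)}\|_\infty\big)\qquad(0<y\le1)$$

on this interval, with $f=L-1$ and $y=n^{-1/(2k)}$. It gives $|L'(z)|\le C_kn^{1/(2k)}\Omega_nw(z)$. Fix $k$ so large that $n^{1/(2k)}\rho_n^{1/2}\le1$. Then $|\xi L'(\tilde Z)|\le C\Omega_nw(Z)$, and (4.6) follows from the second expression in (4.5).

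Multiply (4.6) by $U(s)$ and use (3.1). This yields

$$|E_U[U(s)\Psi(s)]-\lambda_0(s)|\le C\Big\{\Omega_n+|\tilde r(s)-r_1(s)|+\int_0^1|\tilde r-r_1|\Big\}.$$

The right side has expectation $O(\Omega_n+\rho_n)$. Finally, $\int|K_{0,t}|\le C$ and $\int K_{0,t}\lambda_0=\lambda_0(t)+O(b_n^\alpha)$. Inserting these bounds in (4.4) proves the theorem. ∎

## 5 Lower bounds for arbitrary designs

A *design* may start and withdraw its $n$ units at any calendar times. It may choose their doses predictably from everything observed so far, with external randomization and with no limit on the number of changes. Define

$$\mathcal R_n=\inf_{\text{design},\,\hat\lambda}\ \sup_{\text{(C1)–(C4)}}\ \sup_{t,x}E|\hat\lambda_x(t)-\lambda_x(t)|.$$

From now on, $M$ is sufficiently large in terms of $\alpha,\beta,d,R,w$.

The choices made by a design do not involve the latent variables. So the observable failure intensity of a unit at risk is $f/S$, where

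$$S(t)=E\exp\Big(-\int_0^tUr_X\Big),\qquad f=-S'$$

are evaluated along its realized dose path. Consider two models with the same censoring and with observable intensities $\eta^+$ and $\eta^-$. The likelihood formula for counting processes (Andersen et al. (1993), Section II.7) bounds their Kullback–Leibler divergence by

$$\mathrm{KL}\le E^+\sum_i\int_0^{T_i}\frac{(\eta_i^+-\eta_i^-)^2}{\eta_i^-}\,dt. \tag{5.1}$$

If their targets differ by $a$, the larger of the two risks is at least $ae^{-\mathrm{KL}}/8$ (Tsybakov (2009), Theorem 2.2).

In both proofs below we take $\gamma=0$ and use $r_x^0=1+(R-1)x^{(1)}$, where $x^{(1)}$ is the first coordinate of $x$. We also fix a smooth function $\psi_0:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and has $\psi_0(1)=1$. For a given $b$, we write $\psi(t)=\psi_0((t-1+b)/b)$.

**Theorem 5.1** *Let $0<b\le1/2$. Let $\mu$ be a signed measure on $[1,\infty)$ with $\|\mu\|_w\le1/2$ and $|F_\mu|\le(nb)^{-1/2}$ on $[1-b,R]$. Then*

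$$\mathcal R_n\ge c\min(b^\alpha,|F_\mu(0)|).$$

**Proof.** After scaling $\mu$ down, we may assume $|F_\mu(0)|\le b^\alpha$. Let $\mu=\mu^+-\mu^-$ be the Jordan decomposition, and put $p_0=1-\int z^{-1}d|\mu|\ge1/2$. In the models labelled $+$ and $-$, take $r_x=r_x^0$ and

$$U(t)=\begin{cases}z&\text{with probability }z^{-1}d\mu^\pm(z),\\ z(1-\psi(t))&\text{with probability }z^{-1}d\mu^\mp(z),\\ 1+\psi(t)\|\mu^+\|/p_0&\text{with probability }p_0.\end{cases}$$

The last component is the same in both models and lies in $[1,2]$. With $c_0=p_0+\|\mu\|\in[1,3/2]$, the means are

$$\lambda_0^+(t)=c_0+F_\mu(0)\psi(t),\qquad \lambda_0^-(t)=c_0.$$

Set $V=U/\lambda_0^\pm$. Conditions (C1)–(C3) hold. So does (C4), because $E[Uw(U)]\le2w(2)+1/2$. The targets at $t=1$, $x=0$ differ by $|F_\mu(0)|$.

Take any dose path and put $\theta(t)=r^0_{X(t)}\in[1,R]$. Then

$$f^+(t)-f^-(t)=\theta(t)\Big\{F_\mu\Big(\int_0^t\theta\Big)-(1-\psi(t))F_\mu\Big(\int_0^t\theta(1-\psi)\Big)\Big\}.$$

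This vanishes for $t\le1-b$. For $t>1-b$, both arguments of $F_\mu$ lie in $[1-b,R]$, so $|f^+-f^-|\le2R(nb)^{-1/2}$. Integration gives the same bound for $|S^+-S^-|$.

The common component keeps $f^\pm$ and $S^\pm$ above $e^{-2R}/2$, and $f^\pm\le2R$. So the observable intensities agree up to age $1-b$, and differ by at most $C(nb)^{-1/2}$ afterwards. By (5.1), $\mathrm{KL}\le C$ for every design. ∎

**Theorem 5.2** *For large $n$, $\mathcal R_n\ge c\rho_n$. This holds even if it is known that $V\equiv1$.*

**Proof.** Start from $\lambda_x(t)=r_x^0$ and take $b=l_n$. Choose at least $ch_n^{-d}$ disjoint cubes of side $h_n$ in the interior of $[0,1]^d$. The units spend a total time of at most $nb$ at ages in $[1-b,1]$. So for any design there is a cube in which, under the starting model, they spend an expected time of at most $Cnbh_n^d$ at these ages.

Add $\rho_n\psi(t)\phi(x)$ to the hazard, where $\phi$ is a fixed smooth nonnegative bump of height one, rescaled to this cube. Conditions (C1)–(C4) still hold, and (5.1) gives $\mathrm{KL}\le C\rho_n^2nbh_n^d=C$. ∎

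## 6 Minimax rate of convergence

**Theorem 6.1** *Consider model (1.1) under (C1)–(C4), with $M$ and $n$ sufficiently large.*

*(a) If $w(u)=e^{\kappa u}$, and $\rho_n,\sigma_n,\omega$ are given by (1.2) and (1.3), then*

$$c\max\{\rho_n,\ \sigma_n(\log n)^{-C}\}\le\mathcal R_n\le C\max(\rho_n,\sigma_n).$$

*In particular, $\mathcal R_n$ is of order $\rho_n$ if and only if $\omega\ge2\beta/(2\beta+d)$.*

*(b) If $w(u)=(1+u)^p$ with $p\ge2$, then*

$$c(\log n)^{-p}\le\mathcal R_n\le C(\log n)^{-p}.$$

**Proof.** (a) Take $b_n=\sigma_n^{1/\alpha}$ and $\varepsilon=(nb_n)^{-1/2}$. Then $\varepsilon^\omega=b_n^\alpha=\sigma_n$, and the upper bound follows from Theorem 4.3 and Lemma 3.2(a).

For the lower bound, apply Lemma 3.3 with $u=1-b_n$. We have $\omega(\kappa,u,R)=\omega+O(b_n)$ and $b_n\log n\to0$. So the resulting measure satisfies $|F_\mu(0)|\ge c\sigma_n(\log n)^{-C}$. Now use Theorems 5.1 and 5.2. The last assertion follows by comparing the exponents in (1.2).

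(b) For the upper bound, take $b_n=n^{-1/2}$ in Theorem 4.3 and use Lemma 3.2(b). For the lower bound, apply Theorem 5.1 with $b=1/2$ and with $\mu$ the point mass of size $1/(2w(\log n))$ at $z=\log n$. ∎

**Remark 6.2** For $d=1$ and $\alpha=\beta=2$, the rate $n^{-1/3}$ of Van Keilegom and Veraverbeke (2001) is retained exactly when $\omega\ge4/5$. For example, $\kappa=R=10$ gives $\omega\approx0.70$ and a rate of about $n^{-0.30}$.

As $\kappa\to\infty$, the denominator in (1.3) diverges, while its difference from the numerator stays bounded. Hence $\omega\to1$. A uniformly bounded frailty satisfies (C4) for every $\kappa$, with a suitable $M$. So under (C1)–(C3) it leaves the rate $\rho_n$ intact, however irregular its paths and however close $R$ is to 1.

**Remark 6.3** The design of Section 4 uses the constants of the class and up to $\sqrt n$ dose changes per unit. The lower bounds show that faster switching and sequential adaptation cannot improve the exponent. We have not determined the least number of changes that is needed, nor the exact logarithmic factor when $\sigma_n$ dominates.
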